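# Efficient Flat-Histogram Sampling with Unknown Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicanonical sampling, simulated tempering and the Wang–Landau algorithm speed up a Markov chain by reweighting its states. Good weights depend on the partition functions one is trying to compute, so they must be learned, and with wrong weights the chain can be exponentially slow. We show that the *existence* of good weights suffices for polynomial running time.

Suppose that some unknown seminorm of $d$ given features defines a Metropolis chain that has spectral gap $\gamma$ and overlaps the target distributions. Our algorithm, Confident Metropolis, estimates ratios of their partition functions at a cost of order $d^2/\gamma$, up to overlap, accuracy and logarithmic factors. It needs no annealing schedule and no assumption about any other weights. We also prove that the Wang–Landau algorithm, with a small fixed modification factor, converges in polynomial time whenever the exact flat-histogram chain has an inverse-polynomial gap.

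Both proofs adapt the method that Yin et al. (2022) developed for planning: grow a core set through restarts, and analyze a coupled virtual process that knows the unknown quantities.

## 1 Introduction

Reweighting is a standard remedy for a slowly mixing Markov chain. One raises the probability of the bottleneck states, simulates the modified chain, and corrects by importance sampling. Umbrella sampling (Torrie and Valleau, 1977), multicanonical sampling (Berg and Neuhaus, 1992) and simulated tempering (Marinari and Parisi, 1992) all follow this plan. The usual choice divides the states into $d$ levels and makes the levels equally likely. We call the result the *flat-histogram chain*.

The plan is circular, because the weight of a level is the reciprocal of its unknown partition function. The algorithm of Wang and Landau (2001) and metadynamics (Laio and Parrinello, 2002) address this by lowering the weight wherever the chain spends time. They use only the following kind of access.

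**Definition 1.1 (Local access).** The algorithm receives one initial state. At any state it has already seen, it may draw a proposal and evaluate the given functions. Its *query cost* is the number of proposals drawn.

We study the following question.

> If the chain with the right weights mixes in polynomial time, can an algorithm that does not know those weights also finish in polynomial time?

Dayal et al. (2004) found numerically, for two-dimensional Ising models, that the Wang–Landau algorithm scales like the chain with exact weights. To our knowledge no general theorem of this kind is known, for Wang–Landau or for any other algorithm. Existing convergence proofs also require mixing under wrong weights, mixing inside each level, or mixing along an annealing path. None of these follows from a gap for the final chain.

Yin et al. (2022) faced a similar circularity in planning with linear features. An optimal design would solve their problem, but it cannot be computed with local access. They instead grow a core set, restart whenever the simulation finds a poorly covered feature direction, and bound the restarts by a determinant argument. They then compare the algorithm with a coupled virtual one that has access to exact values. We carry this method over to sampling. Our contributions are as follows.

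- **Unknown weights cost a polynomial factor.** Confident Metropolis competes with every weight function that is a seminorm of $d$ features (Theorem 5.1). This includes every assignment of nonnegative weights to $d$ levels, flat or not (Corollary 5.2).
- **Wang–Landau converges in polynomial time.** For the usual update with a small fixed modification factor, a gap for the flat-histogram chain is the only mixing assumption needed (Theorem 5.3).
- **A virtual chain replaces mixing of the actual chain.** We read the simulated trajectory with a clock defined by the unknown weights. In that clock it mixes rapidly, even when the simulated chain does not (Lemma 5.7).

## 2 Related work

Table 1 groups earlier guarantees by what they assume about mixing.

**Table 1.** Guarantees for sampling with learned weights.

| Work | Mixing assumption | Guarantee |
|---|---|---|
| Liang et al. (2007); Atchadé and Liu (2010); Fort et al. (2015) | ergodicity uniform over the weights | asymptotic |
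| Fort et al. (2014) | a three-state model | exit times |
| Lelièvre et al. (2008) | each level set mixes | rate in the mean-field limit |
| Jerrum et al. (2004); Ge et al. (2018) | every stage of an annealing path mixes | polynomial time |
| **This work** | **one unknown weighting mixes** | **polynomial time** |

**Stochastic approximation.** Liang et al. (2007), Atchadé and Liu (2010) and Fort et al. (2015) prove convergence of Wang–Landau-type updates with decreasing step sizes. Their hypotheses control the chain over a whole range of weights, and the constants can be exponential in the system size. Jacob and Ryder (2014) give conditions under which the flat-histogram criterion is met in finite time. Fort et al. (2014) prove faster escape from a metastable state in a three-state model. Trebst et al. (2004) show that non-flat weights can outperform flat ones, which motivates competing with all weights.

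**Mean-field limits.** Lelièvre et al. (2008) prove exponential convergence for the equation describing infinitely many replicas of the adaptive biasing force method. They assume a logarithmic Sobolev inequality on each level set. Lelièvre and Minoukadeh (2011) extend this to two channels. We treat a single trajectory, and our levels may be disconnected.

**Annealing.** Jerrum et al. (2004) learn the weights of near-perfect matchings by gradually deforming an easy instance. Ge et al. (2018) learn tempering weights one temperature at a time. Both prove mixing for the intermediate chains by arguments specific to their problems.

**Core sets and other tools.** From Yin et al. (2022) we take the regularized core-set covariance, the restart scheme, and the analysis through a virtual process. Their determinant argument follows Russo and Van Roy (2013). They use the elliptical norm to test whether a regression can be trusted. We perform no regression and use that norm as the sampling weight, which resembles sampling by $\ell_1$ Lewis weights (Cohen and Peng, 2015). Time changes of reversible chains are classical (Aldous and Fill, 2002). Lemma B.1 is a Chernoff bound of the type proved by Lezaud (1998), and the tree walk in Appendix D is due to Sinclair and Jerrum (1989). We prove the versions that we use.

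## 3 Preliminaries

Let $\Omega$ be a finite set with initial state $x_0$. The proposal kernel $Q$ is reversible with respect to a positive measure $m$, which the algorithm need not know. For symmetric proposals, $m$ is counting measure. For a nonzero function $g\ge0$, write
$$Z_g=\sum_x m(x)g(x),\qquad \pi_g(x)=m(x)g(x)/Z_g .$$

Given a weight function $u\ge0$, the Metropolis kernel $P_u$ proposes $y\sim Q(x,\cdot)$ and accepts with probability $\min\{1,u(y)/u(x)\}$. It lives on $\{u>0\}$ and is reversible with respect to $\pi_u$. Define
$$\mathcal E_u(F)=\frac12\sum_{x,y}m(x)Q(x,y)\min\{u(x),u(y)\}\,(F(x)-F(y))^2 .$$
We say that $w$ *has gap* $\gamma\in(0,1]$ if $\mathcal E_w(F)\ge\gamma Z_w\operatorname{Var}_{\pi_w}(F)$ for all $F$. We say that $w$ *$\kappa$-covers* $g$ if $\pi_g\le\kappa\pi_w$. Both properties are unchanged when $w$ or $g$ is rescaled.

The algorithm is given a reference function $f\ge0$. Its task is to estimate ratios $Z_g/Z_f$ to relative error $\varepsilon$. We count computation in real arithmetic operations.

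**Features.** The algorithm can evaluate a map $\phi:\Omega\to\mathbb R^d$.

**Assumption 3.1 (Good weights exist).** There is a seminorm $N$ on $\mathbb R^d$ such that $w(x)=N(\phi(x))$ has gap $\gamma$, $\kappa$-covers $f$, and satisfies $\pi_w(x_0)\ge1/D$.

**Assumption 3.2 (Bounded range).** When $N$ is scaled so that $Z_w=Z_f$, we have $N(v)\le b\|v\|_2$ for all $v$, and $Z_{\|\phi\|_2}\le bZ_f$.

The algorithm knows the bounds $\gamma,\kappa,D,b$, but not $N$. Necessarily $b,D\ge1$. These two enter the cost only through logarithms, so they may be exponentially large. Taking $N(v)=|\theta^\top v|$ gives every nonnegative function in the span of the features. The function $w$ may vanish on part of $\Omega$.

**Levels.** The classical setting has a base weight $\rho>0$ and a surjective level map $\ell:\Omega\to\{1,\dots,d\}$. Put $Z_i=\sum_{\ell(x)=i}m(x)\rho(x)$. Let $n\ge1$ satisfy $\pi_\rho(x)\ge e^{-n}$ for all $x$, so that $d\le|\Omega|\le e^n$. The *flat-histogram weight* is $\rho(x)/Z_{\ell(x)}$. When $m=\rho=1$ and $\ell$ is the energy, the numbers $Z_i$ are the density of states and one can take $n=\log|\Omega|$.

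## 4 Algorithm

**Core set.** A core set $\mathcal C$ is a list of pairs $(a,v)$. Here $v$ is a rescaled feature vector of a visited state, and $a>0$ is its mass. The core set defines
$$\Sigma=b^{-2}I+\sum_{(a,v)\in\mathcal C}a\,vv^\top,\qquad u(x)=\sqrt{\phi(x)^\top\Sigma^{-1}\phi(x)} .$$
We use $u$ as the Metropolis weight. The chain is therefore drawn toward directions that the core set covers poorly. Only $\Sigma$ needs to be stored.

**Clocks.** Let $(X_s)_{s\ge0}$ start at $x_0$ and take steps of $P_u$ at the times of a rate-one Poisson process. For $g\ge0$ define
$$A_g(s)=\int_0^s\frac{g(X_{s'})}{u(X_{s'})}\,ds' .$$
The algorithm can compute $A_f$. It cannot compute $A_w$, which appears only in the analysis.

### 4.1 Subroutine: Confident Run

The subroutine checks whether $A_f$ reaches a threshold $t$ within time $M$.

**Algorithm 1: Confident Run$(\mathcal C,t,M)$**

1. Compute $u$ from $\mathcal C$, and simulate $X$ on $[0,M]$ with fresh randomness.
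2. If $A_f(M)\ge t$, let $\tau$ be the first time with $A_f(\tau)=t$. Return `done` and the path up to $\tau$.
3. Otherwise return `uncertain` and one pair for each holding interval in $[0,M]$. An interval of length $\Delta$ at state $x$ gives the pair $(\Delta/M,\ \phi(x)/u(x))$.

The returned pairs have total mass one, and each satisfies $v^\top\Sigma^{-1}v=1$.

### 4.2 Main loop

**Algorithm 2: Confident Metropolis$(R,t)$**

1. Set $\mathcal C=\emptyset$ and $M=Rt$.
2. Repeat at most $R$ times:
   - Call Confident Run$(\mathcal C,t,M)$.
   - On `done`, stop. The estimate of $Z_g/Z_f$ is $A_g(\tau)/t$.
   - On `uncertain`, append the returned pairs to $\mathcal C$.
3. Report failure.

We call each repetition a *loop*.

### 4.3 The Wang–Landau update

In the setting with levels we also analyze the following standard algorithm. It changes the weights after every step and never restarts.

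**Algorithm 3: Wang–Landau with modification factor $e^\eta$**

1. Set $c_1=\dots=c_d=1$ and $X_0=x_0$.
2. For $k=1,2,\dots$, draw $X_k\sim P_u(X_{k-1},\cdot)$ with $u(x)=\rho(x)c_{\ell(x)}$. Then multiply $c_{\ell(X_k)}$ by $e^{-\eta}$.

At any time, its estimate of $Z_i/Z_j$ is $c_j/c_i$.

## 5 Theoretical guarantees

Throughout, $\varepsilon,\delta\in(0,1)$.

**Theorem 5.1 (Confident Metropolis).** Suppose that Assumptions 3.1 and 3.2 hold. Run Algorithm 2 with
$$R=\Big\lceil 8d\log_2\frac{3dDb^2}{\delta}\Big\rceil,\qquad t=\frac{144\kappa}{\gamma\varepsilon^2}\log\frac{8RD}{\delta}.$$
Fix any $g$ that $w$ $\kappa$-covers. With probability at least $1-\delta$, the algorithm returns `done` and
$$(1-\varepsilon)\frac{Z_g}{Z_f}\le\frac{A_g(\tau)}{t}\le(1+\varepsilon)\frac{Z_g}{Z_f}.$$
The expected query cost is at most
$$R^2t=O\Big(\frac{d^2\kappa}{\gamma\varepsilon^2}\log^3\frac{2dbD}{\delta}\Big).$$

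**Corollary 5.2 (Competing with all level weights).** Suppose that, for some unknown $c\in[0,\infty)^d$, the weight $\rho(x)c_{\ell(x)}$ has gap $\gamma$. Suppose that it gives probability at least $1/\kappa$ to each level in a set $J$ containing $\ell(x_0)$. Then all ratios $Z_i/Z_{\ell(x_0)}$ with $i\in J$ can be estimated to relative error $\varepsilon$, with probability $1-\delta$, at expected query cost
$$O\big(d^2\kappa\gamma^{-1}\varepsilon^{-2}(n+\log(\kappa/\delta))^3\big).$$
For the flat-histogram weight, $J$ contains every level and $\kappa=d$.

**Theorem 5.3 (Wang–Landau).** Suppose that the flat-histogram weight has gap $\gamma$. Define
$$q=\frac{\varepsilon^2}{144d^2},\qquad W=\Big\lceil\frac{2d(n+1)}{\gamma q}\Big\rceil,\qquad \eta_0=\frac{q}{2W^2\log(3/(q^2\delta))}.$$
Fix any initial state, any $\eta\in(0,\eta_0]$ and any integer $k\ge(n+1)/(\eta q)$. After $k$ steps of Algorithm 3, with probability at least $1-\delta$,
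$$e^{-2\varepsilon}\frac{Z_i}{Z_j}\le\frac{c_j}{c_i}\le e^{2\varepsilon}\frac{Z_i}{Z_j}\qquad\text{for all }i,j.$$
For $\eta=\eta_0$, it suffices to take $O\big(n^3d^{10}\gamma^{-2}\varepsilon^{-8}\log\frac{2d}{\varepsilon\delta}\big)$ steps.

Appendix B proves Theorem 5.1 and Corollary 5.2. Appendix C proves Theorem 5.3.

**Query and computational costs.** If $w$ were known, Lemma B.1 would give the guarantee of Theorem 5.1 with $O(t)$ queries. Relative to that bound, not knowing $w$ costs the factor $R^2$. Algorithm 2 uses $O(d^2)$ operations per proposal, besides function evaluations, and one matrix inversion per loop.

**Sampling.** Suppose that $w$ $(\kappa/2)$-covers $g$ and that $\varepsilon\le1/2$. Output $X_s$, where $s\in[0,\tau]$ is drawn with density proportional to $(g/u)(X_s)$, or output $x_0$ if this is undefined. The output is within $8\varepsilon+2\delta$ of $\pi_g$ in total variation.

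To see this, fix a set $E$ and apply Theorem 5.1 to $g$ and to $g'=g(1+\mathbf 1_E)$. Both are $\kappa$-covered. With probability at least $1-2\delta$, the conditional probability of $E$ given the path is
$$A_{g'}(\tau)/A_g(\tau)-1\le(1+\pi_g(E))(1+4\varepsilon)-1\le\pi_g(E)+8\varepsilon.$$

**Misspecification.** Good weights need only be represented up to a polynomial factor. Suppose that $w^\circ$ has parameters $\gamma,\kappa,D$ and that $w^\circ\le w\le\alpha w^\circ$. Then $\mathcal E_w\ge\mathcal E_{w^\circ}$, $Z_w\operatorname{Var}_{\pi_w}\le\alpha Z_{w^\circ}\operatorname{Var}_{\pi_{w^\circ}}$, and $\pi_{w^\circ}\le\alpha\pi_w$. So $w$ has parameters $\gamma/\alpha,\alpha\kappa,\alpha D$.

**Scope of the weight class.** The next result is an application in which the assumptions always hold and the weights are a seminorm of signed features. We include it as an illustration and claim no priority for it.

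**Corollary 5.4.** Given vectors $y,z\in\mathbb Z^r$ and matrices $B_{h,a}\in\mathbb Z^{r\times r}$ for $h\le L$ and $a\le k$, the sum
$$\sum_{a_1,\dots,a_L}\big|y^\top B_{1,a_1}\cdots B_{L,a_L}z\big|$$
can be estimated to relative error $\varepsilon$ with probability $1-\delta$. The expected number of operations is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. In particular, this holds for the total variation distance between the length-$L$ outputs of two hidden Markov models with rational parameters.

Polynomial dependence on $d$ is unavoidable, and seminorms cannot be replaced by exponentials of linear functions.

**Proposition 5.5.** For each $L\ge1$ there is a family of instances, with $1/\gamma,\kappa,D=O(L^2)$ and with $g$ $\kappa$-covered, that has the following properties. Estimating $Z_g/Z_f$ to relative error $1/3$ with probability $2/3$ requires more than $2^L/4$ evaluations of $g$. Moreover:

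1. Assumptions 3.1 and 3.2 hold with $b=d=2^{L+1}-1$.
2. The function $\log w$ is, up to an additive constant, linear in $2L$ known features.

Both statements are proved in Appendix D.

**Proof sketch.** We describe the argument for Algorithm 2.

**Step 1: Control the core set.** Define the unobservable quantity
$$\Psi=1+\sum_{(a,v)\in\mathcal C}a\,N(v)^2 .$$

**Lemma 5.6.**

1. Every core set satisfies $w\le\sqrt\Psi\,u$ on all of $\Omega$.
2. Suppose that the first $k$ loops are uncertain, and let $S_j$ be the value of $A_{\|\phi\|_2}(M)/M$ in loop $j$. Then $2^k\le\big(1+\frac b2\sum_{j\le k}S_j\big)^{2d}$.

While $\Psi\le4$, no state has less than half of its ideal weight. Some states may have far too much weight, so $P_u$ may still be exponentially slow.

**Step 2: The virtual chain.** Read the same trajectory with the clock $A_w$:
$$Y_r=X_{\sigma(r)},\qquad \sigma(r)=\inf\{s:A_w(s)>r\}.$$
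This clock runs slowly at the states with too much weight.

**Lemma 5.7.** Suppose that $w\le Bu$, that $w$ has gap $\gamma$, and that $w(x_0)>0$. Then $Y$ is a continuous-time Markov chain on $\{w>0\}$. It is reversible with respect to $\pi_w$ and has spectral gap at least $\gamma/B$. If $g$ vanishes wherever $w$ does, then
$$A_g(s)=\int_0^{A_w(s)}(g/w)(Y_r)\,dr. \tag{1}$$

Because $Y$ mixes rapidly, the observable clock $A_f$ tracks $A_w$. If $A_f$ reaches $t$, the virtual chain has run long enough for accurate estimates. Otherwise $A_w(M)$ is small compared with $M$, so the trajectory spent most of its time where $u\gg w$. Adding those states barely increases $\Psi$, but it at least doubles $\det\Sigma$. This can happen only a limited number of times.

## 6 Conclusion

If some seminorm of $d$ features gives a rapidly mixing chain that overlaps the targets, local access suffices to estimate partition-function ratios and to sample in polynomial time. For flat-histogram weights, the Wang–Landau update itself achieves polynomial-time estimation.

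Both algorithms need a lower bound on the gap to set their parameters. Theorem 5.3 concerns a small fixed modification factor. It does not cover the original rule that reduces the factor after a histogram test, and its exponents are not optimized. The best dependence on $d$ in Theorem 5.1 lies between linear and quadratic, up to logarithms, and remains open.

## References

- D. Aldous and J. Fill (2002). *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.
- Y. Atchadé and J. Liu (2010). The Wang–Landau algorithm in general state spaces: applications and convergence analysis. *Statistica Sinica* 20.
- B. Berg and T. Neuhaus (1992). Multicanonical ensemble: a new approach to simulate first-order phase transitions. *Phys. Rev. Lett.* 68.
- M. Cohen and R. Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- P. Dayal, S. Trebst, S. Wessel, D. Würtz, M. Troyer, S. Sabhapandit and S. Coppersmith (2004). Performance limitations of flat-histogram methods. *Phys. Rev. Lett.* 92.
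- G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre and G. Stoltz (2014). Efficiency of the Wang–Landau algorithm: a simple test case. *Appl. Math. Res. Express*.
- G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre and G. Stoltz (2015). Convergence of the Wang–Landau algorithm. *Math. Comp.* 84.
- R. Ge, H. Lee and A. Risteski (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*.
- P. Jacob and R. Ryder (2014). The Wang–Landau algorithm reaches the flat histogram criterion in finite time. *Ann. Appl. Probab.* 24.
- M. Jerrum, A. Sinclair and E. Vigoda (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51.
- A. Laio and M. Parrinello (2002). Escaping free-energy minima. *PNAS* 99.
- T. Lelièvre and K. Minoukadeh (2011). Long-time convergence of an adaptive biasing force method: the bi-channel case. *Arch. Ration. Mech. Anal.* 202.
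- T. Lelièvre, M. Rousset and G. Stoltz (2008). Long-time convergence of an adaptive biasing force method. *Nonlinearity* 21.
- P. Lezaud (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8.
- F. Liang, C. Liu and R. Carroll (2007). Stochastic approximation in Monte Carlo computation. *J. Amer. Statist. Assoc.* 102.
- E. Marinari and G. Parisi (1992). Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.* 19.
- D. Russo and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- A. Sinclair and M. Jerrum (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82.
- G. Torrie and J. Valleau (1977). Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.* 23.
- S. Trebst, D. Huse and M. Troyer (2004). Optimizing the ensemble for equilibration in broad-histogram Monte Carlo simulations. *Phys. Rev. E* 70.
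- F. Wang and D. Landau (2001). Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.* 86.
- D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić and C. Szepesvári (2022). Efficient local planning with linear function approximation. *ALT*.

# Appendix

## A Proof of Lemma 5.6

**Part 1.** Fix $x$ and put $z=\Sigma^{-1}\phi(x)$. Then
$$\phi(x)=b^{-2}z+\sum_{\mathcal C}a\,(v^\top z)\,v.$$
The triangle inequality for $N$ and Cauchy–Schwarz give
$$w(x)\le b^{-1}\|z\|_2+\sum_{\mathcal C}a\,|v^\top z|\,N(v)\le\sqrt{z^\top\Sigma z}\,\sqrt\Psi=u(x)\sqrt\Psi .$$

**Part 2.** Let $\Sigma_j$ be the matrix after $j$ loops. Loop $j$ adds a positive semidefinite matrix $C$ with $\operatorname{tr}(\Sigma_{j-1}^{-1}C)=1$. Hence
$$\det\Sigma_j\ge\big(1+\operatorname{tr}(\Sigma_{j-1}^{-1}C)\big)\det\Sigma_{j-1}=2\det\Sigma_{j-1}.$$

Each added vector satisfies $v^\top\Sigma_{j-1}^{-1}v=1$, so $\|v\|_2\le\sqrt{\operatorname{tr}\Sigma_{j-1}}$. The added pairs also satisfy $\sum a\|v\|_2=S_j$. Therefore
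$$\operatorname{tr}\Sigma_j\le\operatorname{tr}\Sigma_{j-1}+S_j\sqrt{\operatorname{tr}\Sigma_{j-1}}\le\Big(\sqrt{\operatorname{tr}\Sigma_{j-1}}+S_j/2\Big)^2 .$$
It follows that $\sqrt{\operatorname{tr}\Sigma_k}\le\sqrt d/b+\frac12\sum_{j\le k}S_j$. The claim now follows from
$$2^kb^{-2d}\le\det\Sigma_k\le(\operatorname{tr}\Sigma_k/d)^d. \qquad∎$$

## B Proof of Theorem 5.1

### B.1 The virtual chain: proof of Lemma 5.7

Let $\Omega_+=\{w>0\}$, which is contained in $\{u>0\}$. The kernel $P_u$ is reversible on a finite set with a positive reversible measure, so all its states are recurrent. For $x,y\in\Omega_+$, let $\tilde P(x,y)$ be the probability that the $P_u$-chain from $x$ is at $y$ on its first visit to $\Omega_+$ after time zero. By recurrence, $\tilde P$ is a Markov kernel.

Reversing each path that contributes to $\tilde P(x,y)$ shows that $m(x)u(x)\tilde P(x,y)$ is symmetric in $x$ and $y$. Keeping only the one-step path gives, for $x\ne y$,
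$$m(x)u(x)\tilde P(x,y)\ge m(x)Q(x,y)\min\{u(x),u(y)\}\ge\frac1B\,m(x)Q(x,y)\min\{w(x),w(y)\}. \tag{2}$$

The clock $A_w$ stands still outside $\Omega_+$. At $x\in\Omega_+$, the wait for the next step advances it by an exponential variable of mean $w(x)/u(x)$. Thus $Y$ is a Markov chain with generator
$$\mathcal L=(u/w)(\tilde P-I).$$
For $x\ne y$ we have $\pi_w(x)\mathcal L(x,y)=m(x)u(x)\tilde P(x,y)/Z_w$. This is symmetric, so $Y$ is $\pi_w$-reversible.

The terms of $\mathcal E_w$ with an endpoint outside $\Omega_+$ vanish. Hence (2) gives
$$-\langle F,\mathcal LF\rangle_{\pi_w}\ge\frac{\mathcal E_w(F)}{BZ_w}\ge\frac\gamma B\operatorname{Var}_{\pi_w}(F).$$
Finally, (1) is the substitution $dr=(w/u)(X_s)\,ds$ on each holding interval in $\Omega_+$. ∎

### B.2 Analysis of the virtual chain

**Lemma B.1.** Let $Y$ be a finite $\mu$-reversible continuous-time chain with spectral gap at least $\lambda$, started at $x_0$. Let $h$ take values in $[0,1]$ and have mean $\bar h$ under $\mu$. For $\xi\in(0,1]$ and $r>0$, each of the events
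$$\int_0^rh(Y_s)\,ds\ge(1+\xi)r\bar h,\qquad \int_0^rh(Y_s)\,ds\le(1-\xi)r\bar h$$
has probability at most $\mu(x_0)^{-1/2}\exp(-\lambda\xi^2r\bar h/6)$.

*Proof.* Norms and inner products are in $L^2(\mu)$. Let $\mathcal L$ be the generator, and define
$$\Lambda(\theta)=\max_{\|F\|=1}\big\{\theta\,\mu(hF^2)+\langle F,\mathcal LF\rangle\big\}.$$
This is the top eigenvalue of the self-adjoint operator $\mathcal L+\theta h$. By the Feynman–Kac formula,
$$\mathbb E\exp\Big(\theta\int_0^rh(Y_s)\,ds\Big)=\big(e^{r(\mathcal L+\theta h)}\mathbf 1\big)(x_0)\le\mu(x_0)^{-1/2}e^{r\Lambda(\theta)}. \tag{3}$$

Write a unit vector as $F=c+F_0$, where $c$ is constant and $\mu(F_0)=0$. Then $c^2+\|F_0\|^2=1$ and $\langle F,\mathcal LF\rangle\le-\lambda\|F_0\|^2$. Put $a=\xi/2$. Using $2|cF_0|\le ac^2+F_0^2/a$ and $0\le h\le1$, we obtain
$$\mu(hF^2)\le(1+a)\bar h+(1+1/a)\|F_0\|^2$$
and
$$\mu(hF^2)\ge(1-a)c^2\bar h-(1/a-1)\|F_0\|^2\ge(1-a)\bar h-\|F_0\|^2/a .$$

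Take $\theta=\lambda\xi/3$, so that $\theta(1+1/a)\le\lambda$. Then $\Lambda(\theta)\le\theta(1+a)\bar h$ and $\Lambda(-\theta)\le-\theta(1-a)\bar h$. Markov's inequality and (3) bound each event by $\mu(x_0)^{-1/2}\exp(-\theta r\bar h\xi/2)$, as claimed. ∎

### B.3 Analysis of the main algorithm

The estimate is linear in $g$, so we may assume $Z_g=Z_f=Z_w$. Call a loop *valid* if it is executed and $\Psi\le4$ at its start. Validity is determined by the earlier loops.

Condition on the past of a valid loop, and continue its trajectory beyond time $M$ for the analysis. Lemma 5.6 gives $w\le2u$. By Lemma 5.7, the virtual chain has gap at least $\gamma/2$.

**The first event.** Set $\xi=\varepsilon/3$, $r_-=t/(1+\xi)$ and $r_+=t/(1-\xi)$. Then $3t/4\le r_-\le r_+\le3t/2$. Write $G_g(r)=\int_0^r(g/w)(Y_s)\,ds$, and define $G_f$ in the same way. Consider the four inequalities
$$G_f(r_-)<t<G_f(r_+),\qquad G_g(r_-)>(1-\xi)r_-,\qquad G_g(r_+)<(1+\xi)r_+ . \tag{4}$$

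The functions $f/(\kappa w)$ and $g/(\kappa w)$ take values in $[0,1]$ and have $\pi_w$-mean $1/\kappa$. By Lemma B.1, each inequality in (4) fails with conditional probability at most
$$\sqrt D\exp\Big(-\frac{\gamma\varepsilon^2t}{144\kappa}\Big)\le\frac{\delta}{8R}.$$
Let $E_1$ be the event that (4) holds in every valid loop. Then $\mathbb P(E_1)\ge1-\delta/2$.

**The second event.** Reversibility of $X$ gives
$$\mathbb P(X_s=x)\le \frac{m(x)u(x)}{m(x_0)u(x_0)}.$$
In a valid loop, therefore,
$$\mathbb E\,\frac{\|\phi(X_s)\|_2}{u(X_s)}\le\frac{Z_{\|\phi\|_2}}{m(x_0)u(x_0)}\le\frac{2bZ_w}{m(x_0)w(x_0)}\le2bD .$$
So each valid loop has conditional mean $\mathbb E S_j\le2bD$. Let $E_2$ be the event that the sum of $S_j$ over valid loops is at most $4RbD/\delta$. By Markov's inequality, $\mathbb P(E_2)\ge1-\delta/2$.

For the rest of the proof, assume that $E_1$ and $E_2$ both hold.

**Every executed loop is valid.** Initially $\Psi=1$. Suppose that a valid loop is uncertain. By (1),
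$$G_f(A_w(M))=A_f(M)<t.$$
Since $G_f$ is nondecreasing, (4) gives $A_w(M)<r_+$. The loop therefore increases $\Psi$ by
$$\frac1M\int_0^M\Big(\frac{w(X_s)}{u(X_s)}\Big)^2ds\le\frac{2A_w(M)}M\le\frac{3t}{Rt}=\frac3R .$$
There are at most $R$ loops, so by induction $\Psi\le4$ throughout.

**Some loop returns `done`.** Suppose that all $R$ loops are uncertain. Put $y=3dDb^2/\delta$, so that $y\ge3$ and $8d\log_2y\le R\le9d\log_2y$. Lemma 5.6 and $E_2$ give
$$y^{8d}\le2^R\le\Big(1+\frac{2RDb^2}\delta\Big)^{2d}\le\Big(\frac{Ry}d\Big)^{2d}\le(9y\log_2y)^{2d}.$$
This implies $y^3\le9\log_2y$, which is false for $y\ge3$.

**The estimate is accurate.** In the final loop, $G_f(A_w(\tau))=t$. By (4), $r_-<A_w(\tau)<r_+$. Since $G_g$ is nondecreasing, (1) and (4) give
$$1-\varepsilon\le\frac{1-\xi}{1+\xi}\le\frac{A_g(\tau)}t\le\frac{1+\xi}{1-\xi}\le1+\varepsilon .$$

The total simulated time never exceeds $RM=R^2t$, and proposals arrive at rate one. This proves the cost bound. ∎

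### B.4 Proof of Corollary 5.2

Take $\phi(x)=\rho(x)e_{\ell(x)}$, $g_i=\rho\mathbf 1_{\{\ell=i\}}$, $f=g_{\ell(x_0)}$ and $N(v)=|c^\top v|$. Scale $c$ so that $\sum_ic_iZ_i=Z_f$.

Every level satisfies $Z_i\ge e^{-n}Z_\rho$. Hence $\|c\|_2\le\|c\|_1\le e^n$ and $Z_{\|\phi\|_2}=Z_\rho\le e^nZ_f$. We may take $b=e^n$.

For $i\in J$, the distribution $\pi_{g_i}$ is $\pi_w$ conditioned on level $i$, so $g_i$ is $\kappa$-covered. Also $\pi_w(x_0)\ge e^{-n}/\kappa$. Apply Theorem 5.1 with $D=\kappa e^n$ and failure probability $\delta/d$, and take a union bound over $J$. ∎

## C Proof of Theorem 5.3

Define the centered errors and the potential by
$$y_i=\log(c_iZ_i)-\frac1d\sum_j\log(c_jZ_j),\qquad \Phi=\log\Big(\frac1d\sum_ie^{-y_i}\Big).$$
Jensen's inequality gives $\Phi\ge0$. Initially $|y_i|\le n$, so $\Phi\le n$. This potential combines the two used above: $\sum_i1/(c_iZ_i)$ plays the role of $\Psi$, and $\prod_i1/c_i$ plays the role of $\det\Sigma$.

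Put $H=(n+1)/\gamma$, and divide time into windows of $W$ steps. The choice of parameters gives
$$2dH/W\le q,\qquad 2\eta W^2\le q. \tag{5}$$

### C.1 A virtual algorithm with frozen weights

Condition on the past at the start of a window. Let $u$, $y$ and $\Phi$ denote their values at that time, and set $p_i=e^{-y_i}/\sum_je^{-y_j}$. If the window makes $T_i$ visits to level $i$, the potential changes by
$$\Delta\Phi=\log\sum_ip_ie^{\eta T_i}-\frac{\eta W}d .$$
Thus $|\Delta\Phi|\le\eta W$, and the same bound holds over part of a window. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\Delta\Phi\le\eta\sum_ip_iT_i+\eta^2W^2-\frac{\eta W}d . \tag{6}$$

The virtual algorithm starts from the same state and generates $\tilde X_1,\tilde X_2,\dots$ with the fixed kernel $P_u$. Let $\tilde T_i$ count its visits to level $i$ in the first $W$ steps.

While the two paths agree, give them the same proposals and the same uniform variables for acceptance. During the window, each log acceptance ratio changes by at most $\eta W$, and $z\mapsto\min\{1,e^z\}$ is 1-Lipschitz. The paths therefore separate with probability at most $\eta W^2$. Since $0\le\sum_ip_iT_i\le W$,
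$$\mathbb E\sum_ip_iT_i\le V+\eta W^3,\qquad\text{where } V=\mathbb E\sum_ip_i\tilde T_i . \tag{7}$$

### C.2 Analysis of the virtual algorithm

**Lemma C.1.** For any frozen weights and any starting state, $V\le We^{-\Phi}/d+2dH$.

*Proof.* Let $w(x)=p_{\ell(x)}u(x)$. Since $p_i$ is proportional to $1/(c_iZ_i)$, this is a multiple of the flat-histogram weight. It also satisfies $0<w\le u$. By Lemma 5.7, the generator $\mathcal L=(u/w)(P_u-I)$ is $\pi_w$-reversible and has gap at least $\gamma$.

Fix $i$ and let $h=\mathbf 1_{\{\ell=i\}}-1/d$. Then $\pi_w(h)=0$ and $|h|\le1$. Every state has $\pi_w(x)\ge e^{-n}/d\ge e^{-2n}$, so
$$\|e^{r\mathcal L}h\|_\infty\le\min\{1,e^{n-\gamma r}\}.$$
Hence $F=\int_0^\infty e^{r\mathcal L}h\,dr$ satisfies $\|F\|_\infty\le H$ and $-\mathcal LF=h$. The last identity reads
$$F(x)-P_uF(x)=p_{\ell(x)}h(x).$$

Sum it over $\tilde X_1,\dots,\tilde X_W$ and take expectations. The left side telescopes, which gives
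$$p_i\,\mathbb E\tilde T_i-V/d\ge-2H .$$
Divide by $p_i$ and sum over $i$ to obtain $W\ge(V/d-2H)\sum_i1/p_i$. Finally, Jensen's inequality gives $\sum_ie^{y_i}\ge d$, so
$$\sum_i\frac1{p_i}=\sum_ie^{y_i}\sum_je^{-y_j}\ge d^2e^\Phi .$$
Thus $V/d-2H\le We^{-\Phi}/d^2$. ∎

### C.3 Analysis of the main algorithm

Combining (5), (6), (7) and Lemma C.1,
$$\mathbb E\Delta\Phi\le\eta W\Big(-\frac{1-e^{-\Phi}}d+\frac{2dH}W+\eta W^2+\eta W\Big)\le\eta W\Big(2q-\frac{1-e^{-\Phi}}d\Big).$$
Let $\beta=8dq=\varepsilon^2/(18d)$. When $\Phi\ge\beta$, we have $1-e^{-\Phi}\ge\beta/2$, and hence $\mathbb E\Delta\Phi\le-2q\eta W$.

Set $\theta=q/(\eta W)$, so that $|\theta\Delta\Phi|\le q$. There are two cases.

- If $\Phi\ge\beta$, then $\mathbb Ee^{\theta\Delta\Phi}\le1-2q^2+q^2=1-q^2$.
- If $\Phi<\beta$, then $e^{\theta(\Phi+\Delta\Phi)}\le2e^{\theta\beta}$.

Write $\Phi_j$ for the potential after $j$ windows. The two cases give
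$$\mathbb Ee^{\theta\Phi_{j+1}}\le(1-q^2)\,\mathbb Ee^{\theta\Phi_j}+2e^{\theta\beta},$$
and therefore
$$\mathbb Ee^{\theta\Phi_j}\le e^{\theta n-jq^2}+2e^{\theta\beta}/q^2 .$$

Take $j=\lfloor k/W\rfloor$. Since $W\le1/(\eta q)$, we have $jW\ge n/(\eta q)$, which is equivalent to $jq^2\ge\theta n$. Markov's inequality then gives
$$\mathbb P(\Phi_j>2\beta)\le3e^{-\theta\beta}/q^2\le\delta .$$
The last step uses $\theta\beta\ge2\beta W\log(3/(q^2\delta))$ and $\beta W\ge1$.

The remaining partial window adds at most $\eta W\le\beta$. So with probability at least $1-\delta$, the potential at step $k$ is at most $3\beta=\varepsilon^2/(6d)$. On this event, since $\sum_iy_i=0$,
$$\sum_i\big(e^{-y_i}-1+y_i\big)=d(e^\Phi-1)\le2d\Phi\le\varepsilon^2/3 .$$
For every real $y$ we have $e^{-y}-1+y\ge\min\{y^2,1\}/3$. Hence $|y_i|\le\varepsilon$ for all $i$. The theorem follows from $c_j/c_i=e^{y_j-y_i}Z_i/Z_j$. ∎

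## D Walks on trees

Let $\Omega$ be the tree of words of length at most $L$ over $k$ letters, and let $m=1$. Let $Q$ propose each neighbor with probability $1/(k+1)$ and otherwise stay put.

**Lemma D.1.** Suppose that $w\ge0$ is nonzero and that $w(x)=\sum_aw(xa)$ at every internal node. Then each depth has $\pi_w$-probability $1/(L+1)$, and $w$ has gap $1/((k+1)L^2)$.

*Proof.* Every depth has total weight $w(\mathrm{root})$, which proves the first claim. For a non-root node $y$, put $\nabla F(y)=F(y)-F(\mathrm{parent}(y))$. The subtree of $y$ has total weight at most $Lw(y)$. Cauchy–Schwarz along paths from the root gives
$$Z_w\operatorname{Var}_{\pi_w}(F)\le\sum_xw(x)\big(F(x)-F(\mathrm{root})\big)^2\le L^2\sum_{y\ne\mathrm{root}}w(y)\nabla F(y)^2 .$$
The right side equals $(k+1)L^2\mathcal E_w(F)$. ∎

**Proof of Corollary 5.4.** Let $S$ be the required sum. We may assume $y\ne0$. Use $d=(L+1)r$ features, arranged in $L+1$ blocks. For a word $x$ of length $h$, block $h$ of $\phi(x)$ is $(y^\top B_{1,x_1}\cdots B_{h,x_h})^\top$, and the other blocks are zero. Define the seminorm
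$$N_0(v_0,\dots,v_L)=\sum_{h=0}^L\ \sum_{a_{h+1},\dots,a_L}\big|v_h^\top B_{h+1,a_{h+1}}\cdots B_{L,a_L}z\big| .$$
Let $f$ be the indicator of the root. Let $g$ equal the corresponding summand of $S$ at each leaf, and zero elsewhere. Then $Z_g/Z_f=S$.

Suppose that $S>0$. Since the entries are integers, $S\ge1$. Put $N=N_0/((L+1)S)$. The weight $w=N\circ\phi$ satisfies the hypothesis of Lemma D.1 and has $Z_w=Z_f$. Thus Assumption 3.1 holds with $\kappa=D=L+1$, and $g$ is $\kappa$-covered.

If $K\ge1$ bounds all entries in absolute value, Assumption 3.2 holds with $b=(k+1)^L(rK)^{L+1}$. Its logarithm is polynomial in the input size, so Theorem 5.1 applies. We output zero if the algorithm fails, which makes the answer exact when $S=0$.

For two hidden Markov models, the difference of their output probabilities is a matrix product of this form with block-diagonal matrices. Clearing denominators gives the last assertion. ∎

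**Proof of Proposition 5.5.** Take $k=2$. Choose a leaf $z$ and a number $c\in\{1,3\}$ independently and uniformly. Let $f$ be the indicator of the root, and let $g=c\mathbf 1_{\{z\}}$. Define
$$w(x)=\frac1{L+1}\prod_{i\le|x|}\begin{cases}1-\frac1{2L},&x_i=z_i,\\[2pt] \frac1{2L},&x_i\ne z_i.\end{cases}$$
By Lemma D.1, we may take $\gamma=1/(3L^2)$ and $D=L+1$. Since $(1-\frac1{2L})^L\ge\frac12$, both $f$ and $g$ are $2(L+1)$-covered.

With one indicator feature per node, $w$ is linear with a coefficient vector of norm at most one, and $Z_{\|\phi\|_2}=d$. This proves part 1. The $2L$ features $\mathbf 1\{|x|\ge i,\ x_i=a\}$ prove part 2. Neither feature map depends on $z$ or $c$.

An algorithm that evaluates $g$ at most $2^L/4$ times finds $z$ with probability at most $1/4$. If it does not find $z$, its output is independent of $c$. No estimate has relative error at most $1/3$ for both values of $c$. Its success probability is therefore at most $1/4+3/8<2/3$. ∎
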